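\documentclass[aps,prl,twocolumn,letterpaper]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\SR}{\mathrm{SR}}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\NS}{\mathrm{NS}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ox}{\otimes}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle#2|}
\newcommand{\braket}[2]{\langle#1|#2\rangle}
\newcommand{\proj}[1]{\ketbra{#1}{#1}}

\begin{document}

\title{One-shot zero-error communication with entanglement and two guesses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
With non-signalling assistance, one use of a classical channel carries $\lfloor\alpha^*\rfloor$ messages without error, where $\alpha^*$ is the fractional packing number of the channel. With entanglement it may carry no information without error, however large $\alpha^*$ is. We show that this gap shrinks to a constant factor when the receiver may make two guesses, one of which must be right. For every finite classical channel, a single use and a finite-dimensional maximally entangled state then suffice for $\lceil\alpha^*/20\rceil$ messages, while non-signalling correlations allow exactly $\lfloor2\alpha^*\rfloor$. The constant does not depend on the alphabets, and without entanglement no such bound holds for any fixed number of guesses. A similar comparison holds at every error probability. The codes come from arbitrarily large families of $n$-outcome projective measurements in which any $n/20$ of the outcome subspaces can be narrowed down to two with certainty. The construction uses random matrices, and we give no upper bound on its dimension.
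\end{abstract}

\maketitle

Shared entanglement cannot carry a message, but it can help a noisy channel to carry one. Cubitt, Leung, Matthews and Winter \cite{CLMW} showed this for zero-error coding \cite{shannon}, in which a sender (Alice) uses a classical channel and a receiver (Bob) must identify her message with certainty. They also found that general non-signalling correlations can do far better. With these, the number of messages for one channel use is the integer part of the fractional packing number $\alpha^*$ \cite{CLMW,long}. Entanglement, on the other hand, is useless whenever every two inputs can produce a common output. Their example is a channel which outputs a pair of symbols containing the input, and enlarging its alphabet makes the gap as wide as one likes. How much of this gap is due to the demand that Bob name a \emph{single} message?

Our main result is that all but a constant factor of it is. If Bob may name two messages, then one use of any finite channel, assisted by entanglement, conveys one of $\lceil\alpha^*/20\rceil$ messages without error. This is within a factor of $40$, or less than six bits, of what non-signalling correlations achieve in the same task. Ref.~\cite{CLMW} asks for a simple expression for the entanglement-assisted one-shot capacity. For lists of size two or more, a linear program thus gives the number of messages up to an absolute constant.

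Zero-error list decoding goes back to Elias \cite{Elias}, who proved that unassisted codes approach the rate $\log\alpha^*$ when both the block length and the list size $L$ grow. For one use of a channel with output alphabet $Y$, his random coding argument loses a factor of order $|Y|^{1/(L+1)}$, and we shall see that some dependence on the alphabets is classically unavoidable. For unique decoding, entanglement can raise asymptotic rates \cite{LMMOR} but obeys the Lov\'asz bound \cite{Beigi,DSW}. Barman and Fawzi \cite{BF} compare unassisted and non-signalling codes up to a constant factor in the \emph{success probability}, which does not yield zero-error codes. List decoding has been proposed as a route to the feedback capacity of quantum channels \cite{DSWfb}. The work closest to ours is that of Dalai, Girardi and Lami \cite{DGL}, who obtain asymptotic zero-error rates with lists of size two for unassisted channels with pure quantum outputs. We use an operator version of their decoder. The new ingredient is a family of measurements to which it applies at the cost of only a constant factor.

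After fixing notation, we reduce the coding theorem to a statement about projective measurements. We then give a criterion for decoding to a list of two and construct measurements which meet it. Next we compare our codes with non-signalling ones, at zero and at positive error. Finally we show that the entanglement, the second guess and some constant loss are all needed.

A channel $\cN$ has finite alphabets $X$ and $Y$ and transition probabilities $\cN(y|x)$. A \emph{fractional packing} is a function $v:X\to[0,1]$ with $\sum_{x:\,\cN(y|x)>0}v(x)\le1$ for every $y$, and $\alpha^*(\cN)$ is the largest possible value of $\sum_xv(x)$. We write $[q]=\{1,\dots,q\}$, and $\|\cdot\|$ is the operator norm.

A \emph{code} with $q$ messages and list size $L$ is a correlation $s(x,\Lambda|m,y)$. Alice supplies the message $m\in[q]$ and obtains a channel input $x$. Bob supplies the channel output $y$ and obtains a list $\Lambda\subseteq[q]$ with $|\Lambda|\le L$. An error occurs if $m\notin\Lambda$. As in \cite{CLMW}, the classes $\SR\subset\SE\subset\NS$ consist of the correlations obtainable from shared randomness, those obtainable from shared (here finite-dimensional) entanglement, and all non-signalling ones. Let $c^L_\Omega(\cN)$ be the largest $q$ for which some code in the class $\Omega$ never errs.

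\medskip
\emph{Entanglement-assisted list decoding.}
We will prove the following.

\begin{theorem}\label{main}
For every channel $\cN$ with finite alphabets,
\[
 \lceil\alpha^*(\cN)/20\rceil\le c^2_{\SE}(\cN)\le c^2_{\NS}(\cN)=\lfloor2\alpha^*(\cN)\rfloor .
\]
The lower bound is achieved with a maximally entangled state and projective measurements for Alice. Moreover, $c^L_{\SE}(\cN)\ge c^L_{\NS}(\cN)/60$ for every $L\ge2$.
\end{theorem}

In the Kochen-Specker codes of \cite{CLMW}, the message selects a basis, and the channel is designed so that each output leaves Bob with mutually orthogonal candidates for his state. Here the channel is arbitrary, so we need measurements for which \emph{every} sufficiently small set of candidates is good enough. Call a finite family of projectors $(P_t)_{t\in T}$ \emph{2-decodable} if there is a POVM, whose outcomes are subsets of $T$ of size at most two, such that on any state supported in $P_t$ the outcome is certain to contain $t$. This is a strong form of state exclusion \cite{CFS,PBR}. For pure states it is called 2-learnability in \cite{JLRS}.

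\begin{theorem}\label{meas}
For all positive integers $q$ and $n$ there are projective measurements $\{P^m_i\}_{i\in[n]}$, $m\in[q]$, on a finite-dimensional space, with all projectors of equal rank, which have the following property. Let $T\subseteq[q]\times[n]$, and suppose that for each $(m,i)\in T$, fewer than $n/20$ elements of $T$ have first coordinate different from $m$. Then $(P^m_i)_{(m,i)\in T}$ is 2-decodable.
\end{theorem}

In particular, every $T$ with $|T|\le n/20$ qualifies, whatever the value of $q$.

\begin{proof}[Proof of Theorem \ref{main} from Theorem \ref{meas}]
Take an optimal fractional packing $v$ with rational values. For a suitable $n$ there is a map $\pi:[n]\to X$ taking each value $x$ exactly $nv(x)/\alpha^*$ times. For every output $y$, the set $S_y=\{i:\cN(y|\pi(i))>0\}$ then has at most $n/\alpha^*$ elements.

Let $q=\lceil\alpha^*/20\rceil$. To send $m$, Alice measures her half of a maximally entangled state with the transposes of the $P^m_i$, and on outcome $i$ she inputs $\pi(i)$. Bob's state is now proportional to $P^m_i$, and the output tells him that $(m,i)$ lies in $T=[q]\times S_y$. Since $(q-1)|S_y|<n/20$, he can produce a list of at most two messages which contains $m$.

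For larger $L$, let each of these $q$ messages stand for a group of $\lfloor L/2\rfloor\ge L/3$ messages. This gives $c^L_{\SE}\ge L\alpha^*/60$. The formula $c^L_{\NS}=\lfloor L\alpha^*\rfloor$ is Proposition \ref{ns} below.
\end{proof}

Because $q$ is unrestricted in Theorem \ref{meas}, the protocol can also exploit side information. Suppose that $q$ is arbitrary, but that Bob knows a set $D$ of at most $\Delta$ candidates for the message, a set which Alice does not know. Taking $T=D\times S_y$, he can reduce it to two whenever $20(\Delta-1)<\alpha^*$. A noiseless channel with $20\Delta$ symbols is therefore enough. Without entanglement, $q/2$ symbols are needed as soon as $\Delta\ge3$, since no three messages may share a symbol.

\medskip
\emph{Decoding to a list of two.}
Pure states with a diagonally dominant Gram matrix are 2-decodable \cite{DGL,JLRS}, because such a matrix has factor width at most two \cite{Boman}. We need the corresponding statement for subspaces.

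\begin{lemma}\label{dom}
Let $(P_t)_{t\in T}$ be projectors on $\cH$. Suppose that for each pair $t\ne u$ there are maps $W_{tu},W_{ut}$ from $\cH$ to a space $\cH_{\{t,u\}}$ with $P_tP_u=W_{tu}^\dagger W_{ut}$. Put
\[
 w=\max_t\Big\|\sum_{u\ne t}W_{tu}^\dagger W_{tu}\Big\|.
\]
Then $\|\sum_tP_t\|\le1+w$. If $w\le1$, the family is 2-decodable.
\end{lemma}

\begin{proof}
For vectors $\xi_t$ in the ranges of the $P_t$ we have
\begin{equation}\label{inner}
 \braket{\xi_t}{\xi_u}=\braket{W_{tu}\xi_t}{W_{ut}\xi_u}\qquad(t\ne u).
\end{equation}
The modulus of this is at most $\frac12\|W_{tu}\xi_t\|^2+\frac12\|W_{ut}\xi_u\|^2$, so $\|\sum_t\xi_t\|^2\le(1+w)\sum_t\|\xi_t\|^2$. The map $J:(\xi_t)_t\mapsto\sum_t\xi_t$ has $JJ^\dagger=\sum_tP_t$, which proves the first claim.

Suppose that $w\le1$. Let $\cH_{\{t\}}$ be a copy of $\cH$, and form the direct sum of all the $\cH_{\{t\}}$ and $\cH_{\{t,u\}}$. Define an isometry $V_t$ from $\cH$ into this sum as follows: $V_t\xi$ has the component $W_{tu}\xi$ in each $\cH_{\{t,u\}}$, the component $(I-\sum_{u\ne t}W_{tu}^\dagger W_{tu})^{1/2}\xi$ in $\cH_{\{t\}}$, and no others. By (\ref{inner}), $\braket{V_t\xi_t}{V_u\xi_u}=\braket{\xi_t}{\xi_u}$. Hence $\sum_t\xi_t\mapsto\sum_tV_t\xi_t$ is a well-defined isometry on the span of the ranges. Bob applies it, measures which summand he is in, and outputs its label. (On the orthogonal complement of the span he outputs the empty list.) A vector in the range of $P_t$ reaches only summands whose label contains $t$.
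\end{proof}

One could try to use Lemma \ref{dom} by making $\sum_{u\neq t}\|P_tP_u\|\le1$, as with quantum fingerprints \cite{BCWW}. This cannot prove Theorem \ref{meas}. Each $P^m_i$ has overlap at least $n^{-1/2}$ in norm with some outcome of every other measurement, so for large $q$ the condition already fails for certain sets of about $\sqrt n$ subspaces. We will instead allow overlaps of constant size, and arrange that different $P_u$ overlap with nearly orthogonal parts of $P_t$. The next lemma keeps track of where an overlap sits. Here and below, operators are extended by the identity to any systems on which they do not act. This applies in particular to partial traces.

\begin{lemma}\label{edge}
Let $\{b_j\}$ and $\{b'_l\}$ be orthonormal bases of a $25$-dimensional system $e$, with $|\braket{b_j}{b'_l}|=1/5$ for all $j,l$. Let
\[
 P=\sum_j\proj{b_j}\ox E_j,\qquad P'=\sum_l\proj{b'_l}\ox E'_l,
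\]
where the $E_j$ and $E'_l$ are projectors and each $E_j$ commutes with each $E'_l$. Then $PP'=W^\dagger W'$ for some $W,W'$ with
\[
 W^\dagger W\le\tfrac15\tr_eP',\qquad W'^\dagger W'\le\tfrac15\tr_eP.
\]
\end{lemma}

\begin{proof}
With orthonormal vectors $|j,l\rangle$, set
\begin{align*}
 W&=5^{-1/2}\sum_{j,l}\ketbra{j,l}{b_j}\ox E_jE'_l,\\
 W'&=5^{1/2}\sum_{j,l}\braket{b_j}{b'_l}\,\ketbra{j,l}{b'_l}\ox E_jE'_l.
\end{align*}
Each $E_jE'_l$ is a projector, so $W^\dagger W'=PP'$. Also
\[
 W^\dagger W=\tfrac15\sum_{j,l}\proj{b_j}\ox E_jE'_l\le\tfrac15\sum_lE'_l=\tfrac15\tr_eP',
\]
and the same computation applies to $W'$.
\end{proof}

\medskip
\emph{Construction of the measurements.}
Each measurement has two stages. For the first, introduce a $25$-dimensional \emph{pair system} for every two-element set $\{m,k\}\subseteq[q]$. The smaller of the two messages measures this system in the standard basis and the larger in the Fourier basis. Write $\{b^{mk}_j\}_{j\in[25]}$ for the basis used by $m$, so that $|\braket{b^{mk}_j}{b^{km}_l}|=1/5$.

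Message $m$ measures all its $q-1$ pair systems and obtains a string $g\in G_m:=[25]^{[q]\setminus\{m\}}$. For $m\in M\subseteq[q]$ put
\[
 B^m_g[M]=\bigotimes_{k\in M\setminus\{m\}}\proj{b^{mk}_{g(k)}}.
\]
The projector for the outcome $g$ is $B^m_g:=B^m_g[[q]]$. For distinct $m,k\in M$ we have
\begin{equation}\label{ptrace}
 \tr_{\{m,k\}}B^k_g[M]=B^k_g[M\setminus\{m\}].
\end{equation}
These measurements satisfy an uncertainty relation which does not weaken as $q$ grows.

\begin{lemma}\label{pairs}
For every $M\subseteq[q]$ and every choice of strings $h_m\in G_m$,
\[
 \Big\|\sum_{m\in M}B^m_{h_m}[M]\Big\|\le\frac54 .
\]
\end{lemma}

\begin{proof}
We use induction on $|M|$, the case $|M|\le1$ being clear. The projectors for $m$ and $k$ have only the system $\{m,k\}$ in common, so Lemma \ref{edge} applies to them. By (\ref{ptrace}) and the inductive hypothesis, the resulting maps satisfy
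\[
 \sum_{k\in M\setminus\{m\}}\!\!W_{mk}^\dagger W_{mk}
 \le\frac15\sum_{k\in M\setminus\{m\}}\!\!B^k_{h_k}[M\setminus\{m\}]\le\frac14 I.
\]
The first part of Lemma \ref{dom} completes the induction.
\end{proof}

(A similar geometric series bounds the creation operators of the deformed commutation relations in \cite{BS}.)

The string $g$ is much too long to send. The second stage replaces it by an index $i\in[n]$, the outcome of a measurement selected by $g$ on a further system. For a measurement $\{A_i\}_{i\in[n]}$ and $S\subseteq[n]$, write $A_S=\sum_{i\in S}A_i$. The following lemma says that, in norm estimates, any set $S$ of indices costs no more than a single string together with a uniform background of density $|S|/n$, up to a factor of about two.

\begin{lemma}\label{free}
Given positive integers $n$ and $r$, a finite non-empty set $G$ and $\delta>0$, there are projective measurements $\{A^g_i\}_{i\in[n]}$, $g\in G$, on a finite-dimensional space, with all projectors of equal rank, such that
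\begin{multline}\label{hide}
 \Big\|c\ox I+\sum_gc_g\ox A^g_S\Big\|\\
 \le(1+\delta)\max_{h\in G}\Big\|c+2c_h+\frac{2|S|}{n}\sum_gc_g\Big\|
\end{multline}
for all $S\subseteq[n]$ and all positive semidefinite $r\times r$ matrices $c$ and $(c_g)_{g\in G}$.
\end{lemma}

\begin{proof}
We first prove this with $\delta=0$ in infinite dimension, by the standard device of sorting reduced words according to their first letter (see e.g.\ \cite{HP}). Let $\Gamma$ be the free product of copies of $\mathbb{Z}_n$ indexed by $G$, with generators $z_g$, and let $\lambda$ be its left regular representation on $\ell^2(\Gamma)$. Let $a^g_1,\dots,a^g_n$ be the spectral projectors of $\lambda(z_g)$. Let $p_g$ project onto the span of the reduced words whose first letter lies in the $g$th factor. The $p_g$ are mutually orthogonal.

Every element of $\Gamma$ is uniquely a power of $z_g$ followed by a word which does not begin in the $g$th factor. This identifies $\ell^2(\Gamma)$ with a tensor product whose first factor is $\ell^2(\mathbb{Z}_n)$. In it, $I-p_g=\proj{0}\ox I$ and $a^g_i=\proj{f_i}\ox I$, where $\{f_i\}$ is the Fourier basis. With $\epsilon=|S|/n$ we get $\|a^g_S(I-p_g)\|=\sqrt\epsilon$, and so $\|a^g_S\xi\|\le\|p_g\xi\|+\sqrt\epsilon\|\xi\|$ for every $\xi$. Squaring gives $a^g_S\le2p_g+2\epsilon I$. Therefore
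\[
 c\ox I+\sum_gc_g\ox a^g_S
 \le\Big(c+2\epsilon\sum_gc_g\Big)\ox I+2\sum_gc_g\ox p_g .
\]
The right side is block diagonal, and its norm is the maximum in (\ref{hide}).

To pass to finite dimension we use the strong asymptotic freeness of Haar unitaries and deterministic matrices, proved by Collins and Male \cite{CM} following Haagerup and Thorbj{\o}rnsen \cite{HT}. We need only the following case. Let $Z_N$ be a unitary of size $nN$ which has each $n$th root of unity as an eigenvalue $N$ times, and let the $U_g$, $g\in G$, be independent Haar unitaries of that size. Then almost surely, for every non-commutative polynomial $f$,
\[
 \lim_{N\to\infty}\big\|f\big((U_gZ_NU_g^\dagger)_g\big)\big\|=\big\|f\big((\lambda(z_g))_g\big)\big\|.
\]

Fix a sequence with this property, and let $A^g_i$ be the spectral projectors of $U_gZ_NU_g^\dagger$. The sequence defines a $*$-homomorphism from the $C^*$-algebra generated by $\lambda(\Gamma)$ to the algebra of bounded matrix sequences modulo those tending to zero. A $*$-homomorphism remains contractive after tensoring with the $r\times r$ matrices. So for fixed $S$, $c$ and $(c_g)$, the limit superior of the left side of (\ref{hide}) is at most the maximum on the right.

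It remains to choose one $N$ for all coefficients. By homogeneity we may assume that the largest of $\|c\|$ and the $\|c_g\|$ is $1$, in which case the maximum is at least $1$. Such coefficients form a compact set, both sides are Lipschitz in them uniformly in $N$, and there are finitely many $S$. Hence (\ref{hide}) holds for all of them once $N$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{meas}]
Choose $\delta>0$ with
\begin{equation}\label{delta}
 (1+\delta)^q\Big(1-\frac1{2n}\Big)\le1 .
\end{equation}
As in position-based coding \cite{AJW}, each message $m$ gets a system $\cK_m$ of its own. We choose these in the order $m=1,\dots,q$. The space $\cK_m$ and the measurements $\{A^{m,g}_i\}_{i\in[n]}$ on it are those of Lemma \ref{free}, with $G=G_m$ and with $r$ the dimension of the tensor product of all the pair systems and $\cK_1,\dots,\cK_{m-1}$. Define
\[
 P^m_i=\sum_{g\in G_m}B^m_g\ox A^{m,g}_i .
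\]
For each $m$ these form a projective measurement, and each has rank $1/n$ times the total dimension.

Let $T$ be as in the theorem, and write $S_k=\{i:(k,i)\in T\}$. We apply Lemma \ref{dom}. Two members of $T$ with the same first coordinate have orthogonal projectors, and for them we take both maps to be zero. If $m\ne k$, then $P^m_i$ and $P^k_{i'}$ have only the pair system $\{m,k\}$ in common, and are block diagonal in its two bases respectively. For them we take the maps of Lemma \ref{edge}.

Fix $t=(m,i)\in T$ and put $M=[q]\setminus\{m\}$. By Lemma \ref{edge} and (\ref{ptrace}),
\begin{equation}\label{rows}
 \sum_{u\ne t}W_{tu}^\dagger W_{tu}\le\frac15\sum_{k\in M}R_k,
\end{equation}
where
\[
 R_k=\tr_{\{m,k\}}P^k_{S_k}=\sum_{g\in G_k}B^k_g[M]\ox A^{k,g}_{S_k}.
\]
The projector $B^k_g[M]$ does not depend on the coordinate $g(m)$, so $\sum_gB^k_g[M]=25I$. Thus (\ref{hide}) gives
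\[
 \|c+R_k\|\le(1+\delta)\max_{h\in G_k}\Big\|c+2B^k_h[M]+\frac{50|S_k|}{n}I\Big\|
\]
for every positive semidefinite $c$ acting on the pair systems and $\cK_1,\dots,\cK_{k-1}$.

Use this to eliminate the $R_k$ from $\|\sum_{k\in M}R_k\|$ one at a time, in decreasing order of $k$. At each step $c$ consists of the $R_{k'}$ with $k'<k$ and of the terms substituted earlier. The latter are positive and act on the pair systems alone, so $c$ has the required form. With $\sigma=\sum_{k\in M}|S_k|$ we obtain
\begin{align*}
 \Big\|\sum_{k\in M}R_k\Big\|
 &\le(1+\delta)^q\bigg(2\max_{(h_k)}\Big\|\sum_{k\in M}B^k_{h_k}[M]\Big\|+\frac{50\sigma}{n}\bigg)\\
 &\le(1+\delta)^q\Big(\frac52+\frac{50\sigma}{n}\Big),
\end{align*}
by Lemma \ref{pairs}. The hypothesis on $T$ says that $20\sigma\le n-1$, so by (\ref{delta}) this is at most $5$. Now (\ref{rows}) shows that $w\le1$ in Lemma \ref{dom}.
\end{proof}

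\medskip
\emph{Relationship to non-signalling assisted codes.}
The performance of a non-signalling code depends only on an input distribution and a test \cite{long,Matthews}, and this remains so for lists. Given such a code $s$ with $Q$ messages and list size $L$, define $p$ and $\tau$ by
\begin{align*}
 p(x)&=\frac1Q\sum_m\sum_\Lambda s(x,\Lambda|m,y),\\
 p(x)\tau(x,y)&=\frac1Q\sum_m\sum_{\Lambda\ni m}s(x,\Lambda|m,y),
\end{align*}
with $\tau(x,y)=0$ if $p(x)=0$. Alice's marginal does not depend on $y$, so $p$ is well defined, and $0\le\tau\le1$. Bob's marginal does not depend on $m$, so
\begin{equation}\label{test}
 \sum_xp(x)\tau(x,y)\le L/Q\qquad\text{for all }y.
\end{equation}
The average success probability is $\sum_{x,y}p(x)\cN(y|x)\tau(x,y)$. The formula of \cite{CLMW,long} now extends routinely.

\begin{proposition}\label{ns}
For every channel $\cN$ and every $L\ge1$, $c^L_{\NS}(\cN)=\lfloor L\alpha^*(\cN)\rfloor$.
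\end{proposition}

\begin{proof}
In a zero-error code, $\tau(x,y)=1$ whenever $p(x)\cN(y|x)>0$. By (\ref{test}), $Qp/L$ is then a fractional packing, so $Q\le L\alpha^*$.

Conversely, let $Q=\lfloor L\alpha^*\rfloor\ge L$, and let $p=v/\alpha^*$ for an optimal packing $v$. Put $\tau(x,y)=1$ where $\cN(y|x)>0$. Since $1/\alpha^*\le L/Q\le1$, the other values of $\tau$ can be chosen in $[0,1]$ to give equality in (\ref{test}). Give Alice an $x$ drawn from $p$. With probability $\tau(x,y)$ give Bob a uniformly random $L$-set containing $m$, and otherwise a uniformly random $L$-set avoiding $m$. His marginal is uniform over all $L$-sets, so the code is non-signalling, and it never errs.
\end{proof}

Since $\alpha^*$ is multiplicative, Theorem \ref{main} determines the number of bits for any number $\ell$ of channel uses up to an additive constant:
\[
 -\log_2 20\le\log_2c^2_{\SE}(\cN^{\ox\ell})-\ell\log_2\alpha^*(\cN)\le1 .
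\]
The measurements of Theorem \ref{meas} can also imitate a non-signalling code which makes errors, without adding any of their own.

\begin{theorem}\label{error}
Suppose that a channel $\cN$ with finite alphabets has a non-signalling code with $Q$ messages, list size $L\ge1$ and average error probability $\eta$. Then it has an entanglement-assisted code with $\lceil Q/(20L)\rceil$ messages and list size two, in which every message has error probability at most $\eta$.
\end{theorem}

\begin{proof}
Let $q=\lceil Q/(20L)\rceil$, and take $n$ so large that
\[
 (q-1)\big(nL/Q+|X|+1\big)<n/20 .
\]
Divide $[0,1)$ into intervals $I_x$ of length $p(x)$, and also into $n$ equal cells. Alice measures as before and obtains a uniformly distributed $i\in[n]$. She picks a uniform point of the $i$th cell and inputs the $x$ whose interval contains it. Her input therefore has distribution $p$.

Given $y$, Bob assigns the weight $\tau(x,y)$ to each cell lying inside $I_x$, and the weight $1$ to the remaining cells, of which there are at most $|X|$. By (\ref{test}) the total weight is at most $nL/Q+|X|$. For an integer $K$, the vertices of $\{z\in[0,1]^n:\sum_iz_i\le K\}$ are $0/1$ vectors. Bob can therefore draw a random set $S\subseteq[n]$ which contains each cell with probability equal to its weight and always has $|S|\le nL/Q+|X|+1$. He applies the decoder for $T=[q]\times S$. His list contains $m$ whenever $i\in S$, and this has probability at least $\sum_{x,y}p(x)\cN(y|x)\tau(x,y)=1-\eta$.
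\end{proof}

For $L=1$, the best non-signalling code attains the meta-converse of Polyanskiy, Poor and Verd\'u \cite{PPV,Matthews}. So entanglement and two guesses reach that bound to within $\log_2 20$ bits, for every finite channel, block length and error probability.

\medskip
\emph{Limits of entanglement assistance.}
For $2\le k\le n$, let $\cN_{n,k}$ be the channel which takes $x\in[n]$ to a uniformly random $k$-element subset containing $x$ \cite{long}. The example in \cite{CLMW} is $\cN_{4,2}$. The constant packing $1/k$ is optimal, as one sees by averaging the constraints, so $\alpha^*(\cN_{n,k})=n/k$.

\begin{proposition}\label{limits}
Let $L\ge1$ and $2\le k\le n$.

(i) If $k>L$, then $c^L_{\SR}(\cN_{n,k})=L$.

(ii) $c^L_{\SE}(\cN_{n,k})\le1+(L-1)n/(k-1)$.

(iii) In an entanglement-assisted zero-error code for $\cN_{n,k}$ with list size $L$ and more than $L$ messages, Bob's system has dimension greater than $k/(L+1)$.
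\end{proposition}

\begin{proof}
(i) A zero-error code remains one when its randomness is fixed. Any $L+1$ codewords then lie in a common output, for which no list is correct.

(ii) Consider a code with $q$ messages. Following \cite{CLMW}, let $\beta^m_x$ be Bob's unnormalised state when the message is $m$ and the input is $x$, so that $\sum_x\beta^m_x=\rho$ does not depend on $m$. Let $\Pi^m_S$ project onto the support of $\sum_{x\in S}\beta^m_x$. On output $S$, the effect for ``$m$ is on the list'' acts as the identity on this support, and these effects sum to at most $LI$. Hence
\begin{equation}\label{supports}
 \sum_m\Pi^m_S\le LI
\end{equation}
when $|S|=k$, and by monotonicity when $|S|\le k$.

Let $|R|=k-1$. Take the trace of (\ref{supports}) for $S=R\cup\{x\}$ against $\beta^1_x$, and sum over $x$. This gives
\[
 L\ge1+\sum_{m\ge2}\tr\rho\,\Pi^m_R\ge1+\sum_{m\ge2}\sum_{x\in R}\tr\beta^m_x .
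\]
Averaging over $R$ yields $L\ge1+(q-1)(k-1)/n$.

(iii) Let $\rho$ have rank $d$. For each $m$, at most $d$ of the supports of the $\beta^m_x$ suffice to span the support of $\rho$. If $(L+1)d\le k$, a single output contains such a set of inputs for each of $L+1$ messages, which contradicts (\ref{supports}).
\end{proof}

By (i), no fixed list size gives a lower bound growing with $\alpha^*$ in the absence of entanglement. For $L=1$, part (ii) recovers the observation of \cite{CLMW} that entanglement is useless for these channels. For $L=2$, with $k$ and $n/k$ large, it gives $c^2_{\SE}\le(1+o(1))\alpha^*$, which is half the non-signalling value. By (iii), the entanglement used in Theorem \ref{main} cannot be bounded in terms of $\alpha^*$ alone.

\medskip
\emph{Conclusion.}
When the receiver may keep two candidates, entanglement is as good as any non-signalling resource for one use of a finite classical channel, up to an absolute constant in the number of messages. Several questions remain. The best $\gamma$ for which $c^2_{\SE}\ge\gamma\alpha^*$ always holds lies between $1/20$ and $1$. What is it? Does the worst-case ratio $c^L_{\SE}/c^L_{\NS}$ tend to one as $L$ grows? Our measurements are not explicit, and each system $\cK_m$ is chosen large compared with all the earlier ones. Is there an explicit family, and how close can its dimension come to the bound in Proposition \ref{limits}? Finally, for unique decoding a non-maximally entangled state can outperform all maximally entangled ones \cite{Man}. Theorem \ref{main} confines any such advantage for lists of size two or more to a constant factor, and we do not know whether it occurs.

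\end{document}
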